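# COST-INDEPENDENT STABILITY OF RELAXATION METHODS FOR STRICTLY CONVEX SUMS OF UNIVARIATE COSTS

Claude

*Autonomous unpublished manuscript*

We ask how far dual coordinate ascent can stray from its current point when it is applied to a linearly constrained problem, feasible or not. The cost is assumed to be closed, strictly convex and cofinite, and to be a sum of convex functions of prescribed linear forms; separable costs are the main example. We show that if no step overshoots, then, in any order of relaxation, all later primal iterates stay within a constant times the current residual of the current one. The constant depends only on the constraint matrix and the linear forms, not on the functions or the right-hand side. If every coordinate is relaxed infinitely often with the inexact line search of Tseng and Bertsekas, the residual is asymptotically within such a constant factor of the least value that the data allow. The proof rests on a fixed point lemma for discontinuous maps and gives no estimate of the constant. A strongly convex cost in two variables shows that, without the structural assumption, the iterates can be unbounded.

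**1. Introduction.** This paper concerns the minimization of a strictly convex cost under linear inequality constraints, a model that covers entropy maximization, matrix balancing, convex network flow and projection onto a polyhedron. The dual of such a problem is differentiable, and it is often solved by adjusting one multiplier at a time [4], [6]. Tseng and Bertsekas [19] proved convergence of this relaxation method for general costs with inexact line search. Kiwiel [10] treated arbitrary orders of relaxation for a class of generalized Bregman costs.

The analysis in [19] begins by showing that the primal iterates are bounded (Lemma 4 there). The argument needs a feasible point, and the bound depends on the cost. For network flow problems much more is true: relaxing a node only passes its surplus to its neighbors, so the total absolute surplus never increases, whatever the arc costs and whether or not the problem is feasible. For other matrices a single step can increase the residual, and successive increases can compound. Tseng and Bertsekas observe that the convergence theory for networks has no equally strong counterpart for other separable problems. This suggests the following question. *For a fixed matrix, can the amplification of the residual be made arbitrarily large by a choice of separable cost and order of relaxation?*

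Partial answers are known for special costs. For the Euclidean cost, successive projections onto finitely many hyperplanes, affine subspaces or polyhedra are bounded even when the sets do not meet [1], [3], [11], [14]; see also the perceptron cycling theorem [2], [5]. These results permit some overshooting, which we exclude, but they concern one fixed norm. For noisy data, Needell [12] bounds the limiting error of the randomized Euclidean method. Stewart [16] and Todd [17] bound a single weighted projection independently of the weights. For the cost $\sum_j e^{x_j}$, the primal vector is the logarithm of $A^{\mathrm T}p$, where $p$ is the dual vector, and the continuous analog of the method is a toric differential inclusion. Keeping that logarithm bounded is the boundedness and persistence problem for chemical reaction networks, which was open for decades; see Craciun [7] and the recent solution for weakly reversible mass-action systems in [13]. We know of no earlier bound for general matrices that covers all separable costs, or that is uniform in them.

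We prove that the answer to the question is no. One constant serves for all separable, strictly convex, cofinite costs, all right-hand sides and all orders. The same holds for costs that are sums of functions of fixed linear forms, which may be nonseparable and nondifferentiable. We also show that an error in the right-hand side, even one that destroys feasibility, causes at most a proportional error in the limit, again with a constant independent of the cost.

Our tool is a piecewise linear Lyapunov function whose slopes come from a finite set chosen before the cost. The idea of using finitely many affine functions, with an accuracy requirement that depends on the slope, is taken from the logarithmic case [13]. We use none of the results of [7] or [13]. For an arbitrary cost we obtain the function from a fixed point lemma that appears to be new.

Sections 2 and 3 describe the problem, the method and the main result. Section 4 constructs the Lyapunov function and §5 proves the main result. Section 6 treats strongly convex costs, giving a rate of convergence and a counterexample.

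**2. Problem description.** The problem is

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } Ax\ge b,$$

where $f:\Re^m\to(-\infty,\infty]$ and $A$ is an $n\times m$ matrix. We write $\|\cdot\|$ for the *maximum* norm, $|\cdot|_2$ for the Euclidean norm, $[\cdot]^+$ for the positive part, and $C_f$ for the effective domain of $f$.

Fix a matrix $C$ with rows $c^1,\dots,c^N\in\Re^m$. We assume that the unit vectors are among these rows, since they can always be appended.

ASSUMPTION A. *$f$ is proper, lower semicontinuous and strictly convex, and it is cofinite, i.e., its conjugate $f^*$ is real-valued.*

ASSUMPTION B. *There are lower semicontinuous convex functions $f_k:\Re\to(-\infty,\infty]$ such that*

$$f(x)=\sum_{k=1}^N f_k(\langle c^k,x\rangle).\tag{2.1}$$

The separable case is $C=I$. Other choices of $C$ accommodate total variation terms and polyhedral domains. The individual $f_k$ need not be strictly convex. We do not assume that (P) is feasible.

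Under Assumption A, $f$ has compact level sets and $f^*$ is continuously differentiable [15, §§13, 25, 26]. For $p\ge0$ let

$$q(p)=\langle p,b\rangle-f^*(A^{\mathrm T}p),\qquad x(p)=\nabla f^*(A^{\mathrm T}p),\qquad d(p)=\nabla q(p)=b-Ax(p).$$

Thus $x(p)$ is the unique $x$ with $A^{\mathrm T}p\in\partial f(x)$, and $d_i(p)$ is nonincreasing in $p_i$. The *residual* of $p$ is $\rho(p)=\max_i\rho_i(p)$, where

$$\rho_i(p)=|d_i(p)|\ \text{ if }p_i>0,\qquad \rho_i(p)=[d_i(p)]^+\ \text{ if }p_i=0 .$$

It vanishes exactly when $p$ maximizes $q$ over $p\ge0$.

We call $\bar b\in\Re^n$ *feasible* if $Ax\ge\bar b$ for some $x\in C_f$. In that case (P), with $\bar b$ in place of $b$, has a unique optimal solution.

**3. Relaxation algorithm.** Fix $\delta\in[0,1)$. The method of [19] starts from some $p^0\ge0$ and repeats the following.

RELAXATION ITERATION. Choose an index $s$. If $\rho_s(p)=0$, leave $p$ unchanged. Otherwise move $p_s$ in the direction of the sign of $d_s(p)$ to obtain $p'\ge0$ such that $d_s(p')d_s(p)\ge0$ and either $|d_s(p')|\le\delta|d_s(p)|$ or $p'_s=0$.

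We assume that these searches can be completed. They can if $\delta>0$ and each inequality, taken alone, holds at some point of $C_f$, because $q$ is then bounded above along each coordinate.

More generally, we say that a step from $p\ge0$ to $p'\ge0$ *does not overshoot* if

$$(p'_i-p_i)\,d_i(p')\ge0\qquad\forall\, i.\tag{3.1}$$

Relaxation iterations satisfy (3.1), as does any portion of one. So do exact maximization over a block of coordinates and proximal steps. So does a Bregman projection onto the polyhedron defined by a subset of the constraints, when its multipliers are added to $p$. Equality constraints are covered by writing them as pairs of inequalities.

We write $x^r=x(p^r)$. The main result of the paper is as follows.

PROPOSITION 1. *There is a constant $K$, depending only on $A$ and $C$, such that the following hold for every $f$ satisfying Assumptions* A *and* B *and every $b$.*

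(a) *If no step of the sequence $\{p^r\}$ overshoots, then*

$$\|x^r-x^k\|\le K\rho(p^k),\qquad \rho(p^r)\le K\rho(p^k)\qquad\forall\, r\ge k .$$

(b) *If $\bar b$ is feasible and $\bar x$ is the corresponding optimal solution, then $\|x(p)-\bar x\|\le K(\rho(p)+\|b-\bar b\|)$ for all $p\ge0$.*

(c) *If $\{p^r\}$ is generated by relaxation iterations in which every index is chosen infinitely often, and $\bar b,\bar x$ are as in* (b), *then*

$$\limsup_{r\to\infty}\rho(p^r)\le K\|b-\bar b\|,\qquad \limsup_{r\to\infty}\|x^r-\bar x\|\le K\|b-\bar b\| .$$

Part (a) says in particular that the primal iterates are bounded on infeasible problems. Part (b) is a sensitivity estimate of a familiar kind (compare [9]), which we derive from (a) for use in (c).

Part (c) is best possible up to the value of $K$. Indeed, $b-[d(p)]^+$ is always feasible, so $\rho(p)$ is never less than the distance from $b$ to the feasible right-hand sides. When $\bar b=b$, part (c) reduces to convergence in an arbitrary order, as in [10]. Note that $K$ does not depend on $\delta$.

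Our proof uses Zorn's lemma and an ultrafilter, and we have no explicit bound on $K$.

**4. Technical preliminaries.** To obtain uniformity we will pass to a limit of costs whose curvatures may have infinitely many different orders of magnitude. We record these orders in an ordered field $\mathbb F$ containing $\Re$.

An element of $\mathbb F$ is *finite* if its absolute value is less than some real number, and *infinitesimal* if its absolute value is less than every positive real number. A finite $\alpha$ differs by an infinitesimal from a unique real number $\mathrm{st}(\alpha)$. On finite elements, st is $\Re$-linear and preserves weak inequalities.

LEMMA 1. *Let $B\subset\Re^N$ be nonempty and compact, and let $F:B\to B$ be any map. Suppose there are maps $h:B\to\mathbb F$ and $t:B\to\mathbb F^N$, and strictly increasing functions $\phi_j:\Re\to\mathbb F$, such that for all $y,z\in B$, all $j$ and all real $s$,*

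$$h(z)\ge h(y)+\langle t(y),z-y\rangle,\tag{4.1}$$

$$t_j(y)\ge\phi_j(s)\ \text{ if } s<F_j(y),\qquad t_j(y)\le\phi_j(s)\ \text{ if } s>F_j(y).\tag{4.2}$$

*Then $F$ has a fixed point.*

When $\mathbb F=\Re$, one maximizes $h(y)-\sum_j\int^{y_j}\phi_j$, which increases along $F$. This potential is familiar from Toland duality [18] and from aggregative games [8]. For general $\mathbb F$, neither the integrals nor a maximizer need exist. The proof finds one order of magnitude at which both do.

PROOF. Write $y'=F(y)$. By Zorn's lemma there is a minimal nonempty compact set $S\subset B$ with $F(S)\subset S$. We assume that $S$ has more than one point and derive a contradiction.

*Step 1: A finite subdivision.* Let $I_j$ be the smallest interval containing $\{y_j\mid y\in S\}$. If $\min I_j\le s<\max I_j$, then $\{y\in S\mid y_j\le s\}$ is a nonempty compact proper subset of $S$, so it is not invariant. Hence

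$$y_j\le s<y'_j\quad\text{for some }y\in S.\tag{4.3}$$

Symmetrically, if $\min I_j<s\le\max I_j$, then $y'_j<s\le y_j$ for some $y\in S$.

Call an open interval *jumped* if it lies between $y_j$ and $y'_j$ for some $y\in S$. We have shown that each $s\in I_j$ is adjacent to a jumped interval on each side on which $I_j$ continues. By compactness, $I_j$ has a finite set of *cut points*, including its ends, such that each open interval between consecutive cut points is jumped. We call these open intervals *gaps*. At least one $I_j$ has a gap. A *spread* is an element $\phi_j(s_2)-\phi_j(s_1)>0$ with $s_1<s_2$ in the same gap of $I_j$.

On each gap, let $\chi_j$ be constant and equal to the value of $\phi_j$ at the midpoint. Integrals of $\chi_j$ are finite sums, so we may define

$$H(y)=h(y)-\sum_j\int_{\min I_j}^{y_j}\chi_j(s)\,ds,\qquad J_j(y,u)=\int_{y_j}^{u}\big(t_j(y)-\chi_j(s)\big)\,ds .$$

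By (4.1),

$$H(z)-H(y)\ge\sum_jJ_j(y,z_j)\qquad\forall\,y,z\in S.\tag{4.4}$$

The function $J_j(y,\cdot)$ is concave and piecewise linear on $I_j$. Let $\Delta_j(y)\ge0$ be its maximum.

*Step 2: Choice of scale.* Given $z\in S$, choose $\epsilon>0$ so small that, for each $j$, the interval $[z_j-\epsilon,z_j+\epsilon]$ lies in a gap if $z_j$ does, and contains no midpoint of a gap otherwise.

Let $y\in S$ satisfy $\|y'-z\|<\epsilon$. By (4.2), $\phi_j(z_j-\epsilon)\le t_j(y)\le\phi_j(z_j+\epsilon)$. So the slope of $J_j(y,\cdot)$ is nonnegative on gaps to the left of $z_j$ and nonpositive on gaps to its right. On a gap containing $z_j$, the slope is bounded in absolute value by a spread $\Gamma_j(z)$ that does not depend on $y$. Put $\Gamma_j(z)=0$ if $z_j$ is a cut point. With $|I_j|$ denoting length, (4.4) gives

$$H(y)+\sum_j\Delta_j(y)\le H(z)+\sum_j|I_j|\,\Gamma_j(z).\tag{4.5}$$

Choose a finite set $Y\subset S$ whose neighborhoods of this kind cover $S$. Then every $y\in S$ satisfies (4.5) for some $z\in Y$.

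A *cell* is a product of gaps and cut points. Enlarge $Y$ so that it meets every cell that meets $S$. If $y\in S$ and $z\in Y$ lie in the same cell, then (4.4), with $y$ and $z$ interchanged, gives

$$H(y)\ge H(z)-\sum_{j:\ z_j\text{ in a gap}}|I_j|\,|t_j(z)-\chi_j(z_j)|.\tag{4.6}$$

Form a finite list consisting of

* the elements $\Gamma_j(z)$ for $z\in Y$, together with one further spread;
* the differences $H(z)-H(\tilde z)$ for $z,\tilde z\in Y$;
* the elements $|t_j(z)-\chi_j(z_j)|$ for $z\in Y$ with $z_j$ in a gap.

The largest member of the list is positive. Dividing $h$, $t$ and all $\phi_j$ by it, we may assume that it equals 1. By (4.5) and (4.6), there is then a real $\kappa$ such that

$$|H(y)-H(z)|\le\kappa,\qquad \Delta_j(y)\le\kappa\qquad\forall\,y,z\in S,\ \forall\,j.\tag{4.7}$$

We will show that every member of the list is infinitesimal.

*Step 3: Walls.* Let $(\alpha,\omega)$ be a gap of $I_j$ and let $s$ lie in its right half. Suppose that $y\in S$ satisfies $y_j<\omega$ and $s<y'_j$. Then $t_j(y)\ge\phi_j(s)\ge\chi_j$ on all gaps to the left of $\omega$. Therefore

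$$\kappa\ge J_j(y,\omega)\ge\big(\omega-\max\{y_j,\alpha\}\big)\big(\phi_j(s)-\chi_j(s)\big)\ge0.\tag{4.8}$$

Such a $y$ exists by (4.3), so $\phi_j(s)-\chi_j(s)$ is finite. The left half is symmetric. Thus

$$\psi_j(s)=\mathrm{st}\big(\phi_j(s)-\chi_j(s)\big)$$

is a real function, nondecreasing on each gap and zero at its midpoint.

If $\psi_j$ is not integrable near $\omega$ within $(\alpha,\omega)$, call the half-line $(-\infty,\omega)$ a *wall* for coordinate $j$. If it is not integrable near $\alpha$, call $(\alpha,\infty)$ a wall.

If $y\in S$ and $y_j$ lies in a wall, then so does $y'_j$. For if $y_j<\omega\le y'_j$, then (4.8) holds with the same $y$ for every $s$ in the right half of the gap, and $\psi_j$ is bounded there. The other case is symmetric.

There are finitely many walls. Choose $\hat y\in S$ whose coordinates lie in as many walls as possible. Let $T_j$ be the interval of points of $I_j$ that lie in exactly the same walls as $\hat y_j$, and let $S_0=S\cap\prod_jT_j$. By the choice of $\hat y$, we have $F(S_0)\subset S_0$.

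The function $\psi_j$ is integrable on compact subintervals of $T_j$. Moreover, $\int_{\hat y_j}^u\psi_j\to+\infty$ as $u\in T_j$ approaches an end of $T_j$ that does not belong to $T_j$. Define on $S_0$ the real function

$$\Theta(y)=\mathrm{st}\big(H(y)-H(\hat y)\big)-\sum_j\int_{\hat y_j}^{y_j}\psi_j(s)\,ds .$$

By (4.7) and the preceding remarks, $\Theta$ is bounded above, and any sequence in $S_0$ on which $\Theta$ is bounded below has all its limit points in $S_0$.

*Step 4: $\Theta$ is constant.* Let $y,z\in S_0$. Suppose that, for each $j$, $t_j(y)-\chi_j$ is finite on every gap that meets the open interval between $y_j$ and $z_j$. Taking standard parts in (4.4) then gives

$$\Theta(z)-\Theta(y)\ge\sum_j\int_{y_j}^{z_j}\mathrm{st}\big(t_j(y)-\phi_j(s)\big)\,ds.\tag{4.9}$$

The finiteness condition holds for $z=y'$. Indeed, if $s$ lies in a gap and $y_j<s<y'_j$, then (4.2), the concavity of $J_j(y,\cdot)$ and (4.7) give

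$$\phi_j(s)-\chi_j(s)\le t_j(y)-\chi_j(s)\le\kappa/(s-y_j).$$

The case $y'_j<s<y_j$ is symmetric. For $z=y'$, each integral in (4.9) is nonnegative by (4.2). Hence $\Theta(y')\ge\Theta(y)$.

Next we claim that

$$y^\nu\in S_0,\quad F(y^\nu)\to z\in S_0\quad\Longrightarrow\quad\Theta(z)\ge\limsup_\nu\Theta(y^\nu).\tag{4.10}$$

Put $y=y^\nu$ in (4.9) and split the $j$th integral at $F_j(y^\nu)$. The first piece is nonnegative, as just shown.

For the second piece, consider those $\nu$ with $F_j(y^\nu)<z_j$; the opposite case is symmetric. Fix $s_0<z_j$ such that $[s_0,z_j)$ lies in one gap. For large $\nu$ and $F_j(y^\nu)<s<z_j$, we have $\phi_j(s_0)\le t_j(y^\nu)\le\phi_j(s)$. So the finiteness condition holds, and the integrand is at least $\psi_j(s_0)-\psi_j(s)$. This function is integrable up to $z_j$, because $F_j(y^\nu)$ and $z_j$ both lie in $T_j$. The interval of integration shrinks to a point, so the second piece has nonnegative lower limit. This proves (4.10).

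Let $\{y^\nu\}$ be a maximizing sequence for $\Theta$. Then $\{F(y^\nu)\}$ is also maximizing, so it has a limit point in $S_0$. By (4.10), that point maximizes $\Theta$.

Thus the set $S_1$ of maximizers is nonempty, and $F(S_1)\subset S_1$. The same argument shows that the closure of $F(S_1)$ lies in $S_1$. This closure is therefore compact and invariant, and by minimality it equals $S$. Hence $S=S_0=S_1$, and $\Theta$ is constant on $S$.

*Step 5: The contradiction.* For $z=y'$, every integral in (4.9) must now vanish. Its integrand is monotone and of one sign. So, for all $y\in S$,

$$t_j(y)-\phi_j(s)\ \text{ is infinitesimal for every $s$ strictly between $y_j$ and $y'_j$}.\tag{4.11}$$

Every gap is jumped, so all spreads are infinitesimal and each $\psi_j$ is zero. Since $\Theta$ is constant, all differences $H(z)-H(\tilde z)$ on $S$ are infinitesimal.

Finally, let $z\in S$ have $z_j$ in a gap. If $z'_j$ lies in the same gap, then (4.2) bounds $|t_j(z)-\chi_j(z_j)|$ by a spread. If not, then (4.11) applies at some $s$ in that gap. In both cases $t_j(z)-\chi_j(z_j)$ is infinitesimal.

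So the whole list of Step 2 is infinitesimal, although its largest member is 1. Q.E.D.

We now return to real costs. Let $Q=[-1,1]^m$, and let $\mathcal G(C)$ be the class of functions $g$ that satisfy Assumptions A and B and have $C_g\subset Q$. Appendix A verifies two elementary facts about each $g\in\mathcal G(C)$.

(F1) There are functions $g_\lambda$ of the form (2.1), whose terms are real-valued and have strictly increasing derivatives on $\Re$, such that $\nabla g_\lambda^*\to\nabla g^*$ pointwise as $\lambda\downarrow0$.

(F2) $\nabla g^*$ is uniformly continuous on $\Re^m$.

In the next two lemmas the tolerance $E$ is arbitrary. It need not be continuous or bounded away from zero, and this freedom is essential in §5.

LEMMA 2. *For every $E:Q\to(0,\infty)$ there is a finite nonempty set $L\subset Q$ with the following property. If $g\in\mathcal G(C)$, and $h:L\to\Re$ and $t:L\to\Re^m$ satisfy*

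$$h(\ell')\ge h(\ell)+\langle t(\ell),\ell'-\ell\rangle\qquad\forall\,\ell,\ell'\in L,\tag{4.12}$$

*then $\|\nabla g^*(t(\ell))-\ell\|\le E(\ell)$ for some $\ell\in L$.*

PROOF. Suppose that every finite nonempty $L\subset Q$ fails, with data $g^L,h^L,t^L$. By (F1), choose an approximation $\tilde g^L$ of $g^L$ such that, for all $\ell\in L$, the point $x^L(\ell)=\nabla(\tilde g^L)^*(t^L(\ell))$ is within $1/|L|$ of $\nabla (g^L)^*(t^L(\ell))$. Let $\phi^L_k$ be the derivative of the $k$th term of $\tilde g^L$, and put

$$u^L_k(\ell)=\phi^L_k(\langle c^k,x^L(\ell)\rangle).$$

Then $t^L(\ell)=C^{\mathrm T}u^L(\ell)$.

Take an ultrafilter $\mathcal U$ on the collection of these sets $L$ that contains $\{L\mid\ell\in L\}$ for every $\ell\in Q$. Let $\mathbb F$ be the ultrapower of $\Re$, i.e., the ordered field of real families indexed by $L$, with equality and order decided on members of $\mathcal U$. Denote the class of a family by square brackets.

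For each $\ell\in Q$, the limit $X(\ell)=\lim_{\mathcal U}x^L(\ell)$ lies in $Q$ and satisfies $\|X(\ell)-\ell\|\ge E(\ell)$. Since $C$ is injective, we may define on the compact set $B=CQ$

$$F(C\ell)=CX(\ell),\qquad h(C\ell)=[h^L(\ell)],\qquad t(C\ell)=[u^L(\ell)],$$

and we put $\phi_k(s)=[\phi^L_k(s)]$.

Condition (4.1) follows from (4.12) and $t^L=C^{\mathrm T}u^L$. If $s<\langle c^k,X(\ell)\rangle$, then $s<\langle c^k,x^L(\ell)\rangle$ on a member of $\mathcal U$, and there $\phi^L_k(s)<u^L_k(\ell)$. This and the symmetric statement give (4.2). But $F$ has no fixed point, contrary to Lemma 1. Q.E.D.

LEMMA 3. *For every $E:Q\to(0,\infty)$ there is a finite set $L\subset Q$ with the following property. For each $g\in\mathcal G(C)$ there are a nonempty $L_g\subset L$, real numbers $\pi_\ell$, and $\eta>0$ such that the function*

$$\Lambda(t)=\max_{\ell\in L_g}\{\langle\ell,t\rangle-\pi_\ell\}$$

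*satisfies, for all $t\in\Re^m$ and $\ell\in L_g$,*

$$\langle\ell,t\rangle-\pi_\ell>\Lambda(t)-\eta\quad\Longrightarrow\quad\|\nabla g^*(t)-\ell\|\le E(\ell).\tag{4.13}$$

PROOF. Take $L$ from Lemma 2 for the tolerance $E/2$. By (F2), choose $\lambda>0$ such that changing $t$ by at most $2\lambda$ changes $\nabla g^*(t)$ by at most $\min_LE/2$. Choose $\eta>0$ with $2\eta\le\lambda|\ell-\ell'|_2^2$ for all distinct $\ell,\ell'\in L$.

We adjust the offsets in stages, starting from $\pi^0=0$. Call $\ell\in L$ *faulty* at stage $\nu$ if there is a $t$ with

$$\|\nabla g^*(t)-\ell\|>E(\ell),\qquad \langle\ell,t\rangle-\pi^\nu_\ell>\max_{\ell'\in L}\{\langle\ell',t\rangle-\pi^\nu_{\ell'}\}-\eta .$$

Obtain $\pi^{\nu+1}$ by adding $\eta$ to the offset of every faulty $\ell$.

Suppose that every $\ell$ has been faulty at some stage before $\nu$. Let $t(\ell)$ be a witness from the last such stage. Since that stage, the offset of $\ell$ has risen by exactly $\eta$ and no offset has fallen. Hence

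$$\pi^\nu_{\ell'}\ge\pi^\nu_\ell+\langle t(\ell),\ell'-\ell\rangle-2\eta\qquad\forall\,\ell,\ell'\in L .$$

It follows that $h(\ell)=\pi^\nu_\ell+\lambda|\ell|_2^2$ and $\tilde t(\ell)=t(\ell)+2\lambda\ell$ satisfy (4.12). Also $\|\nabla g^*(\tilde t(\ell))-\ell\|>E(\ell)/2$ for all $\ell\in L$. This contradicts the choice of $L$.

So some $\ell$ is never faulty. Let $L_g$ consist of those $\ell$ that are faulty only finitely often, and let $\pi_\ell$ be their final offsets. The other offsets tend to $\infty$, so for each fixed $t$ the maximum at stage $\nu$ eventually equals $\Lambda(t)$. A violation of (4.13) would make a member of $L_g$ faulty at all late stages. Q.E.D.

**5. Stability analysis.** We first adapt Lemma 3 to (P). Let $\beta=1+\max_i\sum_j|a_{ij}|$ and fix $\theta\in(0,1]$. For $\ell=(\xi,\zeta)\in[-1,1]^m\times[-1,1]^n$, put

$$w(\ell)=A\xi+\zeta ,$$

so that $\|w(\ell)-w(\ell')\|\le\beta\|\ell-\ell'\|$. Let $\mu(\ell)$ be the smallest of $\theta$ and the absolute values of the nonzero coordinates of $\ell$ and of $w(\ell)$.

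Apply Lemma 3 in dimension $m+n$, with the matrix $\mathrm{diag}(C,I)$ and the tolerance $E(\ell)=\mu(\ell)/(4\beta)$. Let $\mu_0>0$ be the minimum of $\mu$ over the resulting finite set. *This number depends only on $A$, $C$ and $\theta$.*

Now suppose that $x^\circ\in C_f$, a vector $u\ge0$ and a scalar $M>0$ satisfy

$$\|b-Ax^\circ+u\|\le\mu_0M/4.\tag{5.1}$$

Put $z_i=\min\{u_i/M,1\}$. Define $g(\xi,\zeta)=f(x^\circ+M\xi)/M$ if $\|\xi\|\le1$ and $\zeta=z$, and $g=\infty$ otherwise. Then $g\in\mathcal G(\mathrm{diag}(C,I))$. With $\Lambda$ and $\eta$ from Lemma 3, let

$$W(p)=\Lambda(A^{\mathrm T}p,p)=\max_{\ell\in L_g}\{\langle w(\ell),p\rangle-\pi_\ell\}.$$

The *deficit* of $\ell$ at $p$ is $W(p)-\langle w(\ell),p\rangle+\pi_\ell$. We call $\ell$ *active* if its deficit is zero, and *nearly active* if its deficit is less than $\eta$.

We say that $p$ is *in range* if $\|x(p)-x^\circ\|\le M/(2\beta)$. For such $p$ the restriction $\|\xi\|\le1$ is not binding, and

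$$\nabla g^*(A^{\mathrm T}p,p)=y(p),\qquad\text{where } y(p)=\big((x(p)-x^\circ)/M,\ z\big).$$

LEMMA 4. *Assume* (5.1), *and let $p\ge0$ be in range.*

(a) *If $\ell$ is nearly active at $p$, then $\|y(p)-\ell\|\le\mu(\ell)/(4\beta)$.*

(b) *If $\ell$ is nearly active at $p$ and $w_i(\ell)=0$, then $|d_i(p)|\le\mu(\ell)M/2$. If instead $w_i(\ell)\ne0$, then $d_i(p)$ has the sign of $-w_i(\ell)$ and $|d_i(p)|\ge\mu(\ell)M/2$.*

(c) *If the step from $\tilde p$ to $p$ does not overshoot, then $W(p)\le W(\tilde p)$.*

*Moreover, $W$ is bounded below on the nonnegative orthant.*

PROOF. Part (a) is (4.13). It gives $|w_i(y(p))-w_i(\ell)|\le\mu(\ell)/4$. By (5.1),

$$d_i(p)/M\le-w_i(y(p))+\mu_0/4,$$

and if $u_i\le M$, then also $d_i(p)/M\ge-w_i(y(p))-\mu_0/4$.

If $w_i(\ell)>0$, the first inequality gives $d_i(p)/M\le-\mu(\ell)/2$. If $w_i(\ell)\le0$, then $w_i(y(p))\le1/4$. This forces $u_i\le M$, since otherwise $z_i=1$ and $w_i(y(p))\ge1/2$. Both inequalities then apply, and $|d_i(p)/M+w_i(\ell)|\le\mu(\ell)/2$. This proves (b).

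For (c), let $\ell$ be active at $p$. By (b) and (3.1), $w_i(\ell)(p_i-\tilde p_i)\le0$ for every $i$. Hence $W(p)-W(\tilde p)\le\langle w(\ell),p-\tilde p\rangle\le0$.

Finally, the range of $\nabla g^*$ is dense in $C_g$ [15, Theorems 23.4 and 23.5], and $(0,z)\in C_g$. So $\nabla g^*$ takes a value $(\xi',z)$ with $\|\xi'\|<\mu_0/2$ at some point. Let $\ell=(\xi,\zeta)$ attain the maximum defining $\Lambda$ at that point. By (4.13), $\|\xi\|<\mu(\ell)$ and $\zeta_i>-\mu(\ell)$ for all $i$. The definition of $\mu$ gives $\xi=0$ and $\zeta\ge0$. Thus $W(p)\ge\langle\zeta,p\rangle-\pi_\ell\ge-\pi_\ell$ for all $p\ge0$. Q.E.D.

PROOF OF PROPOSITION 1. (a) We may assume that $k=0$. Take $\theta=1$ and $x^\circ=x^0$. Let $u_i=[-d_i(p^0)]^+$ if $p^0_i=0$, and $u_i=0$ otherwise. Then the left side of (5.1) equals $\rho(p^0)$.

Fix $R$ and let $M=2\beta\max_{r\le R}\|x^r-x^0\|$, so that $p^0,\dots,p^R$ are in range. Suppose that $M>0$ and that (5.1) holds.

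Let $\ell=(\xi,\zeta)$ be active at $p^0$. By Lemma 4(a), each nonzero coordinate of $\ell$ has the same strict sign as the corresponding coordinate of $y(p^0)=(0,z)$. Hence $\xi=0$ and $\zeta\ge0$, and $\zeta_i>0$ only if $p^0_i=0$. Consequently

$$\langle w(\ell),p^r-p^0\rangle=\langle\zeta,p^r-p^0\rangle\ge0\qquad\forall\,r.$$

Since $W(p^r)\le W(p^0)$ by Lemma 4(c), $\ell$ is active at every $p^r$ with $r\le R$. Lemma 4(a) now gives $\|x^r-x^0\|\le M/(4\beta)$ for all these $r$, contrary to the definition of $M$.

Therefore $M=0$ or (5.1) fails. As $R$ was arbitrary,

$$\|x^r-x^0\|\le K_0\rho(p^0)\quad\forall\,r,\qquad\text{where } K_0=2/(\beta\mu_0).$$

It follows that each $d_i(p^r)$ stays within $\beta K_0\rho(p^0)$ of $d_i(p^0)$. Put $K_1=1+2\beta K_0$. Then $d_i(p^r)\le K_1\rho(p^0)$ for all $i$ and $r$.

Suppose that $p^r_i>0$. Either $p_i^0>0$, in which case $d_i(p^0)\ge-\rho(p^0)$, or $p_i$ was increased in a step ending at some $p^{r'}$, in which case $d_i(p^{r'})\ge0$ by (3.1). In both cases $d_i(p^r)\ge-K_1\rho(p^0)$. So (a) holds with the constant $K_1$.

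(b) For $\lambda>0$, let $x^\lambda$ minimize

$$f(x)+\frac1{2\lambda}\big|[\lambda p+\bar b-Ax]^+\big|_2^2,$$

and put $p^\lambda=[p+(\bar b-Ax^\lambda)/\lambda]^+$. The optimality condition is $A^{\mathrm T}p^\lambda\in\partial f(x^\lambda)$, so $x^\lambda=x(p^\lambda)$.

For the right-hand side $\bar b$, the step from $p$ to $p^\lambda$ does not overshoot, and the residual of $p$ is at most $\rho(p)+\|b-\bar b\|$. By (a),

$$\|x^\lambda-x(p)\|\le K_1(\rho(p)+\|b-\bar b\|).$$

The minimum value above is at most $f(\bar x)+\lambda|p|_2^2/2$. Since $f$ is lower semicontinuous and bounded below, every limit point of $x^\lambda$ as $\lambda\downarrow0$ satisfies $Ax\ge\bar b$ and $f(x)\le f(\bar x)$. Hence $x^\lambda\to\bar x$, and (b) holds with the constant $K_1$.

(c) Put $\epsilon=\|b-\bar b\|$ and $\rho^*=\liminf_r\rho(p^r)$, which is finite by (a). In view of (a) and (b), it suffices to bound $\rho^*$ by a constant times $\epsilon$. We may assume that $\rho^*>\epsilon$.

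Choose $k$ with $\rho(p^k)\le2\rho^*$, and consider the broken line through $p^k,p^{k+1},\dots$. Every point $p$ on it is reached from $p^k$ without overshooting. By (a) and (b), $\|x(p)-\bar x\|\le5K_1\rho^*$. Take

$$\theta=\frac1{10\beta K_1},\qquad M=\rho^*/\theta,\qquad x^\circ=\bar x,\qquad u=A\bar x-\bar b .$$

Then the whole broken line is in range, and the left side of (5.1) equals $\epsilon$. We will show that (5.1) is impossible. This gives $\rho^*<(4\theta/\mu_0)\epsilon$, as required.

Suppose that (5.1) holds. By Lemma 4, $W$ is nonincreasing along the broken line and has a finite limit.

Let $L^*$ be the set of slopes that are active somewhere on segments of arbitrarily large index. Choose $\ell\in L^*$ with $\mu(\ell)$ largest. Then choose a point $\hat p$ on the line at which $\ell$ is active, so late that only members of $L^*$ are active after it and the remaining decrease $D$ of $W$ satisfies $2\beta D/\mu_0<\eta$.

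We claim that $\ell$ is nearly active at every point after $\hat p$. Follow the line from $\hat p$ for as long as this is so, and consider a piece along coordinate $i$.

* If $w_i(\ell)=0$, the deficit of $\ell$ does not increase on this piece.
* If $w_i(\ell)\ne0$, then by Lemma 4(b) the motion has the sign of $-w_i(\ell)$. By Lemma 4(a) and the choice of $\ell$, any active slope $\ell'$ satisfies $|w_i(\ell')-w_i(\ell)|\le\mu(\ell)/2$. So $W$ falls at a rate of at least $\mu_0/2$ per unit length, while the deficit of $\ell$ rises at a rate of at most $|w_i(\ell)|\le\beta$.

The pieces of the second kind have total length at most $2D/\mu_0$. The deficit, which is continuous, therefore stays at or below $2\beta D/\mu_0<\eta$. This proves the claim. It also shows that, for each $i$ with $w_i(\ell)\ne0$, the steps in $p_i$ have finite total length.

We now examine each coordinate after $\hat p$. If $w_i(\ell)=0$, Lemma 4(b) gives $\rho_i(p^r)\le\theta M/2=\rho^*/2$.

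If $w_i(\ell)\ne0$, then $d_i$ has constant sign and $|d_i|\ge\mu_0M/2$. An iteration that reduces $|d_i|$ by the factor $\delta$ must change it by at least $(1-\delta)\mu_0M/2$. By (F2), this is eventually impossible, since the steps in $p_i$ tend to zero. But $i$ is chosen infinitely often. So some late iteration leaves $p_i=0$ and $d_i<0$, and from then on $\rho_i(p^r)=0$.

Hence $\rho(p^r)\le\rho^*/2$ for all large $r$, contrary to the definition of $\rho^*$. Q.E.D.

**6. The strongly convex cost case.** Suppose now that, for some $\sigma>0$ and $\gamma\ge2$,

$$f(y)-f(x)-\langle t,y-x\rangle\ge\sigma\|y-x\|^\gamma\qquad\forall\,x,y,\ \forall\,t\in\partial f(x).\tag{6.1}$$

Let $0=\tau_1<\tau_2<\cdots$ be integers such that every index is chosen in at least one of the iterations $\tau_k,\dots,\tau_{k+1}-1$.

For general costs of this kind, Proposition 2(a) of [19] gives a subsequence converging to the solution when $\sum_k(\tau_{k+1}-\tau_k)^{1-\gamma}=\infty$. Under our Assumption B, stability turns the estimate behind that result into a bound on every iterate. No optimal dual solution is required.

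PROPOSITION 2. *Let Assumptions* A *and* B *and* (6.1) *hold, and let* (P) *be feasible with optimal solution $x^*$. If relaxation iterations are performed in an order as above, then for all $j\ge1$ and $r\ge\tau_{j+1}$,*

$$\|x^r-x^*\|\le\frac{\beta K^2}{1-\delta}\left(\frac{f(x^*)-q(p^0)}{\sigma\sum_{k=1}^j(\tau_{k+1}-\tau_k)^{1-\gamma}}\right)^{1/\gamma}.$$

PROOF. As in [19, Lemma 3],

$$q(p^{\nu+1})-q(p^\nu)=f(x^{\nu+1})-f(x^\nu)-\langle A^{\mathrm T}p^\nu,x^{\nu+1}-x^\nu\rangle+\langle p^{\nu+1}-p^\nu,d(p^{\nu+1})\rangle .$$

By (3.1), (6.1) and weak duality, $\sigma\sum_\nu\|x^{\nu+1}-x^\nu\|^\gamma\le f(x^*)-q(p^0)$. Let $l_k$ be the sum of $\|x^{\nu+1}-x^\nu\|$ over $\tau_k\le\nu<\tau_{k+1}$. Hölder's inequality gives

$$\sigma\sum_k(\tau_{k+1}-\tau_k)^{1-\gamma}\,l_k^\gamma\le f(x^*)-q(p^0).\tag{6.2}$$

Just after index $i$ is chosen for the last time in the $k$th window, $\rho_i$ is at most $\delta/(1-\delta)$ times the change in $d_i$ during that iteration. For the rest of the window $p_i$ is fixed, so $\rho_i$ changes by no more than $d_i$ does. Hence $\rho(p^{\tau_{k+1}})\le\beta l_k/(1-\delta)$.

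By Proposition 1(b) and (a), $\|x^r-x^*\|\le\beta K^2l_k/(1-\delta)$ for every $k\le j$. Substituting into (6.2) gives the result. Q.E.D.

Strong convexity cannot take the place of Assumption B in Proposition 1. Without that assumption, even boundedness for a single fixed cost can fail.

PROPOSITION 3. *There is a real-valued $f$ on $\Re^2$, satisfying Assumption* A *and* (6.1) *with $\gamma=2$, for which relaxation with cyclic order and exact line search, applied to the inconsistent constraints $\pm x_1\ge2$, $\pm x_2\ge2$, generates an unbounded primal sequence from a suitable starting point.*

PROOF. Let $U$ be the counterclockwise rotation through a right angle. For $k\ge1$, put

$$x^k=U^k(k,2),\qquad t^k=U^k\big(k^2,(k+1)^2\big),\qquad G_{kl}=\frac{l^3-k^3}3-\langle t^k,x^l-x^k\rangle .$$

According as $l-k$ is $0$, $1$, $2$ or $3$ modulo 4, direct calculation shows that $G_{kl}$ equals

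$$\tfrac13(l-k)^2(l+2k),$$

$$\tfrac13(l-k-1)^2(l+2k+2)+k^2+(k+1)^2+\tfrac13,$$

$$\tfrac13(l^3+2k^3)+k^2l+4(k+1)^2,$$

$$\tfrac13(l^3+2k^3)+(k+1)^2l+4k+2 .$$

In the first case $|x^l-x^k|_2^2=(l-k)^2\le G_{kl}$. In the other three, $G_{kl}\ge(k^2+l^2)/3$ and $|x^l-x^k|_2^2\le10(k^2+l^2)$. So $G_{kl}\ge|x^l-x^k|_2^2/30$ in all cases. Define

$$f(x)=\sup_{k\ge1}\Big\{\frac{k^3}3+\langle t^k,x-x^k\rangle+\frac1{30}|x-x^k|_2^2\Big\}.$$

For fixed $x$ the $k$th term is $-\frac23k^3+O(k^2)$, so $f$ is real-valued. Since $f-|\cdot|_2^2/30$ is convex, Assumption A and (6.1) hold. By the bound on $G_{kl}$, the $l$th term attains the supremum at $x^l$. Hence $t^l\in\partial f(x^l)$.

The rows of $A$ are the four vectors $U^i(1,0)$, so $t^1=A^{\mathrm T}p^1$ for some $p^1\ge0$. With $a=U^{k+2}(1,0)$, we have

$$t^{k+1}-t^k=\big(k^2+(k+2)^2\big)a,\qquad\langle a,x^k\rangle=-k,\qquad\langle a,x^{k+1}\rangle=2 .$$

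Thus an exact relaxation of the violated constraint $\langle a,x\rangle\ge2$ takes $(t^k,x^k)$ to $(t^{k+1},x^{k+1})$. The four constraints are used cyclically, and $\|x^k\|\ge k$. Q.E.D.

**Appendix A.** Here we prove (F1) and (F2). Let $g\in\mathcal G(C)$, with terms $g_k$.

*Proof of* (F1). Let $g_{k,\lambda}(s)=\min_u\{g_k(u)+(s-u)^2/(2\lambda)\}$ be the Moreau envelope of $g_k$. It is real-valued, convex and differentiable, and it increases to $g_k$ as $\lambda\downarrow0$. Let $g_\lambda$ have the terms $g_{k,\lambda}(s)+\lambda s^2$. Their derivatives are strictly increasing.

Fix $t$. Let $x=\nabla g^*(t)$ be the unique minimizer of $g-\langle t,\cdot\rangle$, and let $v$ be the minimum value. On any sphere centered at $x$, lower semicontinuity gives $g-\langle t,\cdot\rangle>v+\epsilon$ for some $\epsilon>0$. By monotone convergence of the envelopes and compactness of the sphere, also $g_\lambda-\langle t,\cdot\rangle>v+\epsilon$ there for all small $\lambda$.

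On the other hand, $g_\lambda(x)-\langle t,x\rangle\le v+\lambda|Cx|_2^2$. By convexity, the minimizer $\nabla g_\lambda^*(t)$ lies inside the sphere for all small $\lambda$. Q.E.D.

*Proof of* (F2). Suppose not. Then there are sequences with $t^\nu-\tilde t^\nu\to0$ such that $x^\nu=\nabla g^*(t^\nu)\to x$ and $\tilde x^\nu=\nabla g^*(\tilde t^\nu)\to\tilde x\ne x$. The subgradient inequality gives

$$g(x^\nu)+g(\tilde x^\nu)-2g\Big(\frac{x^\nu+\tilde x^\nu}2\Big)\le\tfrac12\langle t^\nu-\tilde t^\nu,x^\nu-\tilde x^\nu\rangle\to0 .$$

The left side is the sum of the corresponding nonnegative expressions for the $g_k$, so each of these tends to zero.

If $\langle c^k,x\rangle\ne\langle c^k,\tilde x\rangle$, then $g_k$ is lower semicontinuous at these two points and continuous at their midpoint. It follows that $g_k$ is finite and affine on the interval between them.

Now contract the middle half of the segment $[x,\tilde x]$ slightly toward a fixed point of $C_g$. On the resulting segment, the terms just considered are still finite and affine. The remaining terms are constant. They are also finite, because each argument has been moved from the closure of the interval $C_{g_k}$ toward a point of that interval. So $g$ is finite and affine on a nondegenerate segment, which contradicts strict convexity. Q.E.D.
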